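\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ophi}{\overline\phi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
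\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Neural Natural Policy Gradient:\\ Optimal Width and Last-Iterate Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural policy gradient with a two-layer ReLU network is known to find a globally optimal policy when the network is sufficiently wide. We determine how wide it has to be. In the setting of Wang, Cai, Yang and Wang (2019), with inputs in $\RR^d$, we prove that a damped natural policy gradient method finds an $\epsilon$-optimal policy with $\tO(\epsilon^{-2+2/d})$ neurons. Earlier analyses require $\epsilon^{-12}$ neurons, or $\epsilon^{-4}$ for an entropy-regularized objective. The new bound is optimal up to logarithms: a narrower network may contain no $\epsilon$-optimal policy at all. The last iterate converges at a $1/T$-rate up to logarithms, under a single $L_2$ concentrability condition. A projection-free version attains the optimal width and the minimax sample complexity $\tO(\epsilon^{-4+2/d})$ in the same run. The key to the width bound is that randomly initialized neurons approximate all action-value functions simultaneously, in the supremum norm, faster than the Monte Carlo rate.
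\end{abstract}

\section{Introduction}

Policy gradient methods \citep{sutton2000,kakade2001} solve a Markov decision process (MDP) by ascending the expected total reward over a parameterized class of policies, which in practice is usually a neural network. \citet{wang2019} established global optimality for this combination. They consider two-layer ReLU networks of width $m$ and action-value functions in a class $\cF_{R,\infty}$ associated with the neural tangent kernel. Their main theorem shows that the best of $T$ natural policy gradient iterates is $\mathcal O(1/\sqrt T)$-optimal when $m=\Omega(R^{10}T^6)$.

Accuracy $\epsilon$ therefore costs $\epsilon^{-12}$ neurons. \citet{cayci2022} lower the requirement to $\epsilon^{-4}$ for an entropy-regularized objective. Neither work gives a lower bound, and two obstacles limit their arguments. First, the network is compared with an integral over neurons by Monte Carlo approximation, which cannot give a width below $\epsilon^{-2}$. Second, the network must be linearized, and the linearization error is amplified as the policy becomes nearly deterministic.

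We remove both obstacles and show that, up to logarithms and factors depending on $d$ and the concentrability coefficient, the correct width is
\[
\Bigl(\frac{R}{(1-\gamma)\epsilon}\Bigr)^{2-2/d},
\]
where $\gamma$ is the discount factor. The upper bound is attained from random initialization with one natural gradient step per iteration, and its prefactor is polynomial in $d$. The lower bound holds for all values of the weights in both layers, so no other training method can do substantially better with this architecture. The table shows the dependence on $\epsilon$ without logarithms.

\begin{center}\small
\begin{tabular}{lccc}\hline
 & Width & Iterations & Samples\\\hline
\citet{wang2019} & $\epsilon^{-12}$ & $\epsilon^{-2}$ & $\epsilon^{-14}$\\
\citet{cayci2022}, regularized objective & $\epsilon^{-4}$ & $\epsilon^{-1}$ & $\epsilon^{-5}$\\
Corollary \ref{cor:main}, projected & $\epsilon^{-2+2/d}$ & $\epsilon^{-1}$ & $\epsilon^{-5+2/d}$\\
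Corollary \ref{cor:main}, projection-free & $\epsilon^{-2+2/d}$ & $\epsilon^{-1}$ & $\epsilon^{-4+2/d}$\\
Theorem \ref{thm:lower}, lower bound & $\epsilon^{-2+2/d}$ & -- & $\epsilon^{-4+2/d}$\\\hline
\end{tabular}
\end{center}

We keep the policy class and the unregularized objective of \citet{wang2019} and need fewer assumptions, but we modify their algorithm. The initialization is symmetric, the temperature parameter is fixed and larger, and some sampled actions are uniform. The critic is a damped compatible regression on rollouts instead of a second network trained by TD(0). We make no claim about the unmodified algorithm.

\medskip\noindent{\bf Related Work.}
The closest works are \citet{wang2019}, the related analysis of proximal policy optimization by \citet{liu2019}, and \citet{cayci2022}, who also obtain $\tO(\epsilon^{-6})$ samples for the unregularized problem. With geometrically increasing steps, \citet{yuan2023} and \citet{alfano2023} prove linear convergence, and the latter obtain $\tO(\epsilon^{-4})$ samples for shallow networks. Their iteration counts are smaller than ours, but they need an $L_\infty$ mismatch coefficient and coverage of the next iterate. The bounds $\tO(\epsilon^{-3})$ of \citet{gaur2024} and $\tO(\epsilon^{-2})$ of \citet{ganesh2025} assume a nondegenerate Fisher matrix and hold up to additive approximation errors. Theorem \ref{thm:lower} shows that such rates are impossible in our setting for $d\ge3$. \citet{zou2025} work directly in the infinite-width kernel space, and \citet{barua2026} prove nearly minimax sample bounds in the tabular case.

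The Monte Carlo rate $m^{-1/2}$ for random features appears in \citet{rahimi2008} and \citet{ji2020}. Faster rates are known in $L_2$ of a fixed measure \citep{bach2017,liu2025}, and in the supremum norm when the neurons are chosen for the target \citep{ma2022}. Here the neurons are random, and both the target and the measure depend on them through the policy. Proposition \ref{prop:approx} handles this by combining three known ideas: the duality between approximation and estimation \citep{chen2023}, discrepancy bounds from matchings with few crossings \citep{chazelle1989,matousek1993}, and the margin argument of \citet{schapire1998}.

The Kullback--Leibler (KL) potential and the use of monotone improvement for a $1/T$-rate follow the tabular analysis of \citet{agarwal2021}. Our sampler is adapted from that paper, which also fits the compatible critic under an exploratory distribution; see arXiv:2612.38297 for a recent use of exploratory compatible regression. We use the temperature as the scaling parameter of lazy training \citep{chizat2019}. Averaging weakly regularized ridge estimates is familiar from \citet{zhang2015}.

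\medskip\noindent{\bf Notation.}
We write $\|\cdot\|_\rho$ for the $L_2(\rho)$-norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|v\|_M^2=v^\top Mv$. The $j$-th block of $\theta\in\RR^{md}$ is $[\theta]_j\in\RR^d$. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. These constants never depend on the constant $C_0$ in Theorem \ref{thm:main}. Positive constants $c_d$ and $C_d$ depend only on $d$, and $\tO$ hides logarithmic factors.

\section{Background}

\noindent{\bf Reinforcement Learning.}
Consider an MDP $(\cS,\cA,\mathcal P,\zeta,r,\gamma)$ with finite action space $\cA$, transition kernel $\mathcal P$, initial distribution $\zeta$, and possibly random rewards, normalized so that $|r|\le1$. Let $H=1/(1-\gamma)$. For a policy $\pi$, define
\[
Q^\pi(s,a)=(1-\gamma)\,\EE\Bigl[\sum_{t\ge0}\gamma^t r(S_t,A_t)\Bigm|S_0=s,\ A_0=a\Bigr].
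\]
Let $V^\pi=\EE_\pi Q^\pi$, $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\EE_\zeta V^\pi$, where $\EE_\pi$ averages over $a\sim\pi(\cdot\,|\,s)$ at a fixed state. Then $|J|\le1$ and $|A^\pi|\le2$. The visitation measures are $\nu_\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P(S_t\in\cdot)$, with $S_0\sim\zeta$, and $\sigma_\pi=\pi\cdot\nu_\pi$. We fix an optimal policy $\pi^*$ with visitation measures $\nu_*$ and $\sigma_*$, and call $\pi$ $\epsilon$-optimal if $J(\pi^*)-J(\pi)\le\epsilon$.

\medskip\noindent{\bf Policy Gradient Methods.}
The gradient of $J(\pi_\theta)$ is proportional to $\EE_{\sigma_{\pi_\theta}}[A^{\pi_\theta}\nabla_\theta\log\pi_\theta]$. Natural policy gradient preconditions it by the Fisher matrix, which is the second moment of $\nabla_\theta\log\pi_\theta$. The resulting direction is the least-squares coefficient of $A^{\pi_\theta}$ on the features $\nabla_\theta\log\pi_\theta$, and the fitted function is called the compatible critic \citep{sutton2000,kakade2001}.

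\section{Neural Policy Gradient Methods}

\subsection{Neural Policy}

Following \citet{wang2019}, we identify each state-action pair with a unit vector $x=x(s,a)\in\Sph$, where $d\ge2$, and set
\begin{equation}\label{eq:policy}
f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\mathrm{ReLU}(x^\top[\theta]_j),\qquad
\pi_\theta(a\,|\,s)\propto\exp\bigl[\tau f(x(s,a);\theta)\bigr].
\end{equation}
Here $\tau>0$ is the temperature parameter. The feature mapping and its centered version are
\[
[\phi_\theta(x)]_j=\frac{b_j}{\sqrt m}\ind\{x^\top[\theta]_j>0\}\,x,\qquad \ophi_\theta=\phi_\theta-\EE_{\pi_\theta}\phi_\theta.
\]
Thus $\|\phi_\theta\|_2\le1$, $\|\ophi_\theta\|_2\le2$, and $\nabla_\theta\log\pi_\theta=\tau\ophi_\theta$ almost everywhere. Also, $f$ is $1$-Lipschitz in $\theta$.

\medskip\noindent{\bf Symmetric Initialization.}
Let $m=2n$, and draw $w_1,\dots,w_n$ independently from $\mu=N(0,I_d/d)$. Set $w_{j+n}=w_j$, $b_j=1$ and $b_{j+n}=-1$ for $j\le n$, and let $[W_{\rm init}]_j=w_j$. Pairing neurons in this way is standard \citep{bai2020,cayci2022} and gives $f(\cdot\,;W_{\rm init})=0$. We keep the $b_j$ fixed and write $\phi_0=\phi_{W_{\rm init}}$.

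\subsection{Neural Natural Policy Gradient}

We write $\pi_i$, $\nu_i$, $\sigma_i$ and $\ophi_i$ for the objects associated with the $i$-th iterate $\theta_i$.

\medskip\noindent{\bf Actor Update.}
Given the critic parameter $\omega_i$ and a learning rate $\eta$, we set
\begin{equation}\label{eq:actor}
\theta_{i+1}=\theta_i+(\eta/\tau)\,\omega_i.
\end{equation}

\noindent{\bf Sampling.}
The critic is fitted under
\[
\rho_i(s,a)=\nu_i(s)\cdot\tfrac12\bigl(\pi_i(a\,|\,s)+1/|\cA|\bigr),
\]
which satisfies $\sigma_i\le2\rho_i$. Let $t_1,t_2$ be independent with law $(1-\gamma)\gamma^t$, $t\ge0$. Run $\pi_i$ from $\zeta$ for $t_1$ steps to reach $s$, draw $a\sim\rho_i(\cdot\,|\,s)$, and toss a fair coin. On heads play $a$, and on tails play a fresh action from $\pi_i$. Continue with $\pi_i$, and let $r$ be the reward at time $t_1+t_2$. Return $x=x(s,a)$, with $Y=2r$ on heads and $Y=-2r$ on tails. Then
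\[
x\sim\rho_i,\qquad \EE[Y\,|\,x]=A^{\pi_i}(x),\qquad |Y|\le2.
\]
One sample uses at most $2H$ transitions in expectation and needs only a restart from $\zeta$.

\medskip\noindent{\bf Critic Update.}
With $B$ independent samples and a damping parameter $\lambda>0$, let
\begin{equation}\label{eq:critic}
\omega_i=\argmin_{\omega\in\cB}\ \frac1B\sum_{\ell=1}^B\bigl(\ophi_i(x_\ell)^\top\omega-Y_\ell\bigr)^2+\lambda\|\omega\|_2^2.
\end{equation}
The \emph{projected} version uses $\cB=\{\omega:\max_j\|[\omega]_j\|_2\le6R/\sqrt m\}$, a max-norm ball as in \citet{cayci2022}, with $R$ from Assumption \ref{as:q}. The \emph{projection-free} version uses $\cB=\RR^{md}$. In that case \eqref{eq:actor} is the damped natural gradient step $\theta_i+\eta(\widehat F+\tau^2\lambda I)^{-1}\widehat g$, where $\widehat F$ and $\widehat g$ are the batch averages of $\nabla\log\pi_i(\nabla\log\pi_i)^\top$ and $Y\nabla\log\pi_i$.

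\begin{algorithm}[htbp]
\caption{Damped Neural Natural Policy Gradient}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $m$, $T$, $B$, $\eta$, $\tau$, $\lambda$ and $\cB$.
\STATE Draw the symmetric initialization and set $\theta_1\leftarrow W_{\rm init}$.
\FOR{$i=1,\dots,T$}
\STATE Collect independent samples $(x_\ell,Y_\ell)_{\ell\le B}$ using $\pi_i$.
\STATE Compute $\omega_i$ by \eqref{eq:critic} and $\theta_{i+1}$ by \eqref{eq:actor}.
\ENDFOR
\STATE {\bf Output:} $\pi_{T+1}$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We give the convergence guarantee in \S\ref{sec:upper} and the matching lower bounds in \S\ref{sec:lower}.

\subsection{Global Optimality and Convergence}\label{sec:upper}

\begin{assumption}[Action-Value Function Class]\label{as:q}
For some $R\ge1$, every $Q^\pi$ belongs to
\[
\cF_{R,\infty}=\Bigl\{x\mapsto\int\ind\{w^\top x>0\}\,x^\top\iota(w)\,\ud\mu(w):\ \sup_w\|\iota(w)\|_\infty\le R/\sqrt d\Bigr\}.
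\]
\end{assumption}

This is the class of \citet{wang2019}. Their definition adds the initial network, which is zero here. The next result is what allows a width below $\epsilon^{-2}$.

\begin{proposition}[Uniform Approximation at Initialization]\label{prop:approx}
Let $L\ge\log(2m)$. With probability at least $1-e^{-L}$, for every $g\in\cF_{R,\infty}$ there is an $\omega$ such that
\[
\max_j\|[\omega]_j\|_2\le\frac{6R}{\sqrt m},\qquad
\sup_{x\in\Sph}|g(x)-\phi_0(x)^\top\omega|\lesssim d^2L^3R\,m^{-\frac12-\frac1{2(d-1)}}.
\]
\end{proposition}
\begin{proof}The proof is in \S\ref{app:approx}.\end{proof}

\begin{assumption}[Concentrability]\label{as:conc}
For some $c_0\ge1$, almost surely $\|\ud\sigma_*/\ud\rho_i\|_{\rho_i}\le c_0$ for all $i\le T$.
\end{assumption}

\citet{wang2019} bound four coefficients along the iterates. The first, $\|\ud\sigma_*/\ud\sigma_i\|_{\sigma_i}$, already controls ours up to a factor $\sqrt2$. Our assumption can also be verified without reference to the iterates. Since $\nu_i\ge(1-\gamma)\zeta$, it holds with $c_0=\sqrt{2H|\cA|}\,\|\ud\nu_*/\ud\zeta\|_\zeta$ whenever this quantity is finite.

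\begin{assumption}[Regularity of $\nu_\pi$]\label{as:reg}
For some $c_1\ge1$, we have $(\tilde\pi\cdot\nu_\pi)\{x:|y^\top x|\le u\}\le c_1u/\|y\|_2$ for all policies $\pi,\tilde\pi$, all $y\ne0$ and all $u>0$.
\end{assumption}

This is half of the regularity condition of \citet{wang2019}, and only the projection-free version uses it. We need none of their conditions on stationary distributions, estimator variances or moments at initialization.

\begin{theorem}[Global Optimality and Convergence]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions \ref{as:q} and \ref{as:conc} hold, and let $K\ge R$ and $L\ge C_0\log(2dmHTKc_0)$. Run Algorithm \ref{alg} with
\[
\lambda=K^{-2},\qquad \eta=\frac1{C_0L(HR+c_0)},\qquad m\ge(C_0d^2L^3K)^{2-2/d},
\]
in one of the following two ways.
\begin{itemize}
\item[(a)] Use the projected version, with
\[
B\ge C_0\bigl(LK^2+dK^{4-2/d}/R^2\bigr),\qquad \tau\ge6R\,\eta T\,K^{1/d}.
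\]
\item[(b)] Under Assumption \ref{as:reg}, use the projection-free version, with
\[
B\ge C_0d^2L\bigl(K^2+K^{3-2/d}/R^2\bigr),\qquad \tau\ge2c_1\sqrt{dm}\,\eta T\,K^6.
\]
\end{itemize}
Then, in expectation over the initialization and the samples,
\begin{equation}\label{eq:main}
\EE\bigl[J(\pi^*)-J(\pi_{T+1})\bigr]\le\frac{1+\log|\cA|}{(1-\gamma)\,\eta T}+\frac{C}{1-\gamma}\Bigl(\frac{c_0R}{K}+\frac{\eta TR^2}{K^2}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:pfmain}.\end{proof}

The learning rate depends on $T$ only through a logarithm, so the first term in \eqref{eq:main} is $\tO(1/T)$. The ratio $R/K$ measures the bias of the update direction, which comes from finite width, damping and linearization. Balancing the terms gives the following complexities.

\begin{corollary}[Width and Sample Complexity]\label{cor:main}
Let $\epsilon\in(0,1)$. In either case of Theorem \ref{thm:main}, the parameters can be chosen so that $\EE[J(\pi^*)-J(\pi_{T+1})]\le\epsilon$ with
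\[
m=\tO\Bigl(d^4\Bigl(\frac{c_0R}{(1-\gamma)\epsilon}\Bigr)^{2-2/d}\Bigr),\qquad T=\tO\Bigl(\frac{H(HR+c_0)}{\epsilon}\Bigr).
\]
Up to factors polynomial in $d,H,R,c_0$, the expected number of transitions is $\tO(\epsilon^{-5+2/d})$ in case (a) and $\tO(\epsilon^{-4+2/d})$ in case (b).
\end{corollary}
\begin{proof}
Let $z=H(1+\log|\cA|)/\epsilon$, $T=\lceil3z/\eta\rceil$ and $K=C'c_0Rz$. Then $3z\le\eta T\le4z$, so the right-hand side of \eqref{eq:main} is at most $\epsilon$ for a large absolute constant $C'$. Take $m$, $B$ and $\tau$ as small as allowed. Since $m$ and $T$ grow polynomially in $L$, the condition on $L$ is met with $L=\mathcal O(\log(2dHRc_0|\cA|/\epsilon))$. The expected number of transitions is at most $2HTB$.
\end{proof}

In case (a) the temperature parameter is $\tO(\epsilon^{-1-1/d})$, close to the final value of order $\epsilon^{-1}$ in \citet{wang2019}. Case (b) saves a factor $1/\epsilon$ in samples and uses a larger, still polynomial, value of $\tau$.

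\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}[Necessary Width and Sample Size]\label{thm:lower}
For every $d\ge2$ there is a $c_d>0$ with the following property. Let $R\ge1$, $\gamma,\epsilon\in(0,1)$ and $\Lambda=\log(eRH/\epsilon)$, and suppose that $\epsilon^2\Lambda\le c_d$. There is a finite family of two-action MDPs satisfying Assumption \ref{as:q}, Assumption \ref{as:conc} with $c_0=2$ for every sequence of policies, and Assumption \ref{as:reg} with $c_1$ depending only on $d$, such that the following hold.
\begin{itemize}
\item[(i)] If every member has an $\epsilon$-optimal policy of the form \eqref{eq:policy}, with arbitrary real $\tau$, $b_j$ and $\theta$, then $m\ge c_d\Lambda^{-2}(RH/\epsilon)^{2-2/d}$.
\item[(ii)] Suppose that, on every member, an algorithm has expected suboptimality at most $\epsilon$ and observes at most $N$ transitions in expectation. Then $N\ge c_d\Lambda^{-2}\epsilon^{-2}(RH/\epsilon)^{2-2/d}$. The algorithm may query arbitrary state-action pairs and output any policy.
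\end{itemize}
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:pflower}.\end{proof}

For fixed $d$ and $c_0\ge2$, the width in Corollary \ref{cor:main} is thus optimal in $\epsilon$, $R$ and $1-\gamma$ jointly, and the sample size in case (b) is optimal in $\epsilon$. Both statements are up to logarithms and concern the worst case over MDPs embedded in $\Sph$. We do not claim that the dependence on $c_0$, the powers of $d$, the iteration count or the horizon dependence of the sample size is optimal.

\section{Proof of Main Results}

We use the performance difference identity of \citet{kakade2002}: for all $\pi$ and $\pi'$,
\begin{equation}\label{eq:pd}
J(\pi')-J(\pi)=H\,\EE_{\sigma_{\pi'}}[A^\pi].
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

Let $\Delta=R/K\le1$. For large $C_0$, the choice of $L$ gives
\begin{equation}\label{eq:tail}
e^{-L}\le\eta K^{-4}.
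\end{equation}
We follow the exact change of the energy function. Define
\[
g_i=(\tau/\eta)\bigl(f(\cdot\,;\theta_{i+1})-f(\cdot\,;\theta_i)\bigr),\qquad G_i=g_i-\EE_{\pi_i}g_i,\qquad a_i=\|A^{\pi_i}\|_{\sigma_i}.
\]
Then $\pi_{i+1}\propto\pi_i\exp(\eta G_i)$. We will linearize only this increment, so the linearization error is never multiplied by $\tau$. Let $\EE_i$ denote expectation given the initialization and the first $i-1$ batches. The first lemma describes $G_i$.

\begin{lemma}[Update Direction]\label{lem:dir}
Under the conditions of Theorem \ref{thm:main}, outside a set of initializations of probability at most $4/K$, the following hold for every $i\le T$.
\begin{itemize}
\item[(i)] $\|\EE_iG_i-A^{\pi_i}\|_{\rho_i}\lesssim\Delta$.
\item[(ii)] $\EE_i\|G_i^2\|_{\sigma_i}\lesssim a_i+R\Delta$.
\item[(iii)] $\|G_i\|_\infty\le4K$ always, and $\|G_i\|_\infty\le CR$ with conditional probability at least $1-e^{-L}$.
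\end{itemize}
\end{lemma}
\begin{proof}The proof is in \S\ref{app:dir}.\end{proof}

Part (i) concerns only the mean of $G_i$. A single direction may be much less accurate than $\Delta$, which permits the smaller batch in case (b). The second lemma bounds the gain of one step in terms of the current visitation measure alone.

\begin{lemma}[Policy Improvement]\label{lem:ascent}
Let $L\ge1$ and $\pi'\propto\pi e^h$, where $\EE_\pi h=0$ at every state and $\|h\|_\infty\le1/(3HL)$. With $\sigma=\sigma_\pi$,
\[
J(\pi')-J(\pi)\ge H\,\EE_\sigma[A^\pi h]-CH^2\|A^\pi\|_\sigma\|h^2\|_\sigma-4e^{-L}.
\]
\end{lemma}
\begin{proof}The proof is in \S\ref{app:ascent}.\end{proof}

Fix an initialization for which Lemma \ref{lem:dir} holds, and let $\delta_i=J(\pi^*)-J(\pi_i)$.

\medskip\noindent{\bf Gain in Reward.}
On the event $\|G_i\|_\infty\le CR$, Lemma \ref{lem:ascent} applies to $h=\eta G_i$ if $C_0$ is large. On its complement we use $|\delta_i-\delta_{i+1}|\le2$ and $H\eta|\EE_{\sigma_i}[A^{\pi_i}G_i]|\le8K$. Lemma \ref{lem:dir} and $\sigma_i\le2\rho_i$ give
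\[
\EE_i[\delta_i-\delta_{i+1}]\ge H\eta(a_i^2-Ca_i\Delta)-CH^2\eta^2a_i(a_i+R\Delta)-CKe^{-L}.
\]
Since $H\eta R\le1/C_0$, Young's inequality and \eqref{eq:tail} yield
\begin{equation}\label{eq:gain}
\EE_i[\delta_{i+1}-\delta_i]\le-H\eta\,a_i^2/2+CH\eta\Delta^2.
\end{equation}

\noindent{\bf Decrease in KL Divergence.}
Let $\KL_i=\EE_{\nu_*}[D_{\rm KL}(\pi^*(\cdot\,|\,s)\,\|\,\pi_i(\cdot\,|\,s))]$. Then
\[
\KL_i-\KL_{i+1}=\eta\,\EE_{\sigma_*}G_i-\EE_{\nu_*}\log\EE_{\pi_i}e^{\eta G_i}.
\]
By \eqref{eq:pd}, Assumption \ref{as:conc} and Lemma \ref{lem:dir}(i), we have $\EE_i\EE_{\sigma_*}G_i\ge\delta_i/H-Cc_0\Delta$. The logarithm is at most $\eta^2\EE_{\pi_i}G_i^2$ when $\eta\|G_i\|_\infty\le1$, and at most $4\eta K$ always. Jensen's inequality gives $\|\ud\nu_*/\ud\nu_i\|_{\nu_i}\le c_0$, and hence $\EE_{\nu_*}\EE_{\pi_i}G_i^2\le c_0\|G_i^2\|_{\sigma_i}$. Using Lemma \ref{lem:dir}(ii)--(iii), $\eta R\le1$ and \eqref{eq:tail}, we obtain
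\begin{equation}\label{eq:kl}
\delta_i\le(H/\eta)\,\EE_i[\KL_i-\KL_{i+1}]+CHc_0(\Delta+\eta a_i).
\end{equation}

\noindent{\bf Combining the Two Bounds.}
Let $\Phi_i=(i-1)\delta_i+(H/\eta)\KL_i$. Adding $i$ times \eqref{eq:gain} to \eqref{eq:kl} gives
\begin{align*}
\EE_i\Phi_{i+1}-\Phi_i&\le H\eta\bigl(Cc_0a_i-i\,a_i^2/2\bigr)+CH(c_0\Delta+i\eta\Delta^2)\\
&\le CH\bigl(\eta c_0^2/i+c_0\Delta+i\eta\Delta^2\bigr),
\end{align*}
where the second line maximizes over $a_i$. The policy $\pi_1$ is uniform, so $\Phi_1\le(H/\eta)\log|\cA|$. Also $\Phi_{T+1}\ge T\delta_{T+1}$. Summing over $i\le T$,
\[
\EE_1\delta_{T+1}\le\frac{H\bigl(\log|\cA|+C\eta^2c_0^2\log(eT)\bigr)}{\eta T}+CH(c_0\Delta+\eta T\Delta^2).
\]
Here $C\eta^2c_0^2\log(eT)\le1$, because $\eta c_0\le1/(C_0L)$. The excluded initializations contribute at most $8/K\le8Hc_0\Delta$ to $\EE\delta_{T+1}$. This proves \eqref{eq:main}.\qed

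\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Let $\upsilon$ be the uniform distribution on $\Sph$. Take $\cS=\{s\in\Sph:s_d>0\}$, $\cA=\{-1,1\}$ and $x(s,a)=(s_1,\dots,s_{d-1},as_d)$. Let $\zeta$ be uniform on $\cS$, and let $\mathcal P(\cdot\,|\,s,a)=\zeta$. Then $\nu_\pi=\zeta$ for every $\pi$. Assumption \ref{as:conc} holds with $c_0=2$ because $\rho_i(a\,|\,s)\ge1/4$. Assumption \ref{as:reg} holds because $\tilde\pi\cdot\zeta\le2\upsilon$.

\medskip\noindent{\bf Random Harmonics.}
For a spherical harmonic $Z$ of odd degree $p$, the Funk--Hecke formula gives \citep{rubin1999}
\[
\int\ind\{w^\top x>0\}Z(w)\,\ud\upsilon(w)=\alpha_pZ(x),\qquad
|\alpha_p|=\frac{\Gamma(d/2)\,\Gamma(p/2)}{2\pi\,\Gamma((p+d)/2)}\ge c_d\,p^{-d/2}.
\]
The harmonics of degree $p$ that are even in $x_d$ form a space of dimension $\binom{p+d-2}{d-2}$, at least half the dimension of all harmonics of that degree. Set
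\[
k=\bigl\lfloor c_d'\bigl(RH/(\epsilon\sqrt\Lambda)\bigr)^{2/d}\bigr\rfloor,
\]
where the small constant $c_d'\le1$ is fixed below. Once it is fixed, the hypothesis on $\epsilon^2\Lambda$ makes $k$ as large as we need. Note that $\log(2k)\le\Lambda$.

Let $Z_1,\dots,Z_D$ be an orthonormal basis of the harmonics that are even in $x_d$ and have odd degree at most $k$, with $Z_l$ of degree $p_l$. Then $c_dk^{d-1}\le D\le C_dk^{d-1}$, and the addition theorem gives $\sum_lZ_l(x)^2\le2D$. For $\xi\in\{-1,1\}^D$, let
\[
U_\xi=D^{-1/2}\sum_l\xi_lZ_l,\qquad \widetilde U_\xi=D^{-1/2}\sum_l\xi_lZ_l/\alpha_{p_l}.
\]
We have $\|U_\xi\|_\upsilon=1$. For uniform $\xi$ and fixed $x$, these sums are sub-Gaussian with variance proxies $2$ and $C_dk^d$, and $\EE U_\xi(x)^4\le12$. By Bernstein's inequality on great circles, the supremum norm of a polynomial of degree at most $k$ is at most twice its largest absolute value on a geodesic $1/(2k)$-net. There is such a net with at most $(Ck)^d$ points. A union bound and Markov's inequality therefore give a set $\Xi$, containing at least half of all sign vectors, on which
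\[
\|U_\xi\|_\infty\le C_d\sqrt\Lambda,\qquad \|\widetilde U_\xi\|_\infty\le C_dk^{d/2}\sqrt\Lambda,\qquad \int U_\xi^4\,\ud\upsilon\le48.
\]
For $\xi\in\Xi$, the Paley--Zygmund inequality gives $\upsilon(|U_\xi|\ge1/2)\ge1/100$. Discarding a slab around $x_d=0$ of measure $1/200$ shows that $\int|x_dU_\xi|\,\ud\upsilon\ge c_d''$ for some $c_d''>0$. Put $\kappa=4\epsilon/c_d''$.

\medskip\noindent{\bf The Family.}
For $\xi\in\Xi$, let the reward take values $\pm1$ with mean $\kappa x_dU_\xi(x)$. This is possible because the mean has absolute value at most $C_d\epsilon\sqrt\Lambda\le1$. Let $y_\pi(s)=\pi(1\,|\,s)-\pi(-1\,|\,s)$, extended evenly in the last coordinate. Then
\begin{equation}\label{eq:Jxi}
J_\xi(\pi)=\kappa\int y_\pi|x_d|U_\xi\,\ud\upsilon,\qquad |J_\xi(\pi)|\le\kappa,\qquad \max_\pi J_\xi(\pi)\ge4\epsilon.
\end{equation}
The action-value function $Q^\pi(x)=(\kappa/H)x_dU_\xi(x)+\gamma J_\xi(\pi)$ has the representation in Assumption \ref{as:q} with
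\[
\iota(w)=\frac\kappa H\,\widetilde U_\xi\Bigl(\frac w{\|w\|_2}\Bigr)e_d+\frac{\gamma J_\xi(\pi)}{\alpha_1}\cdot\frac{w}{\|w\|_2}.
\]
Each term has entries at most $R/(2\sqrt d)$ in absolute value, the first if $c_d'$ is small and the second if $\epsilon$ is small. So Assumption \ref{as:q} holds.

For a fixed policy and uniform $\xi\in\{-1,1\}^D$, Bessel's inequality shows that the expression for $J_\xi(\pi)$ in \eqref{eq:Jxi} is a Rademacher sum whose squared coefficients total at most $\kappa^2/D$. By Hoeffding's inequality,
\begin{equation}\label{eq:few}
\bigl|\{\xi\in\Xi:J_\xi(\pi)\ge\epsilon\}\bigr|\le2e^{-c_dD}\,|\Xi|\qquad\text{for every policy }\pi.
\end{equation}

\noindent{\bf Proof of (i).}
For a policy of the form \eqref{eq:policy}, $\pi(1\,|\,s)$ is the logistic function of a two-layer ReLU network in $s$ with $2m$ hidden units. These functions have pseudodimension at most $Cmd\log(2md)$ \citep{bartlett2019}. By (F2) in \S\ref{app:approx}, they have an $L_1(\zeta)$-cover of radius $\epsilon^2/(4\kappa^2)$ consisting of at most $\exp(C_dm\log(2m))$ policies. Within this radius,
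\[
|J_\xi(\pi)-J_\xi(\pi')|\le\kappa\|y_\pi-y_{\pi'}\|_\upsilon\le\epsilon.
\]
Hence each $\xi\in\Xi$ has an element of the cover with $J_\xi\ge2\epsilon$. By \eqref{eq:few}, $m\log(2m)\ge c_dD$. The claim follows from $D\ge c_d\Lambda^{-1}(RH/\epsilon)^{2-2/d}$ and $\log(2D)\le C_d\Lambda$.

\medskip\noindent{\bf Proof of (ii).}
Let $E_\xi$ be the event that the algorithm stops within $6N$ queries and outputs $\hat\pi$ with $J_\xi(\hat\pi)\ge\epsilon$. Let $P_\xi$ be the law of the run truncated at $\lfloor6N\rfloor$ queries. Two applications of Markov's inequality give $P_\xi(E_\xi)\ge1-1/3-1/6=1/2$. Let $P_0$ be the corresponding law when all rewards are fair signs. Averaging \eqref{eq:few} under $P_0$ gives a $\xi\in\Xi$ with $P_0(E_\xi)\le2e^{-c_dD}$. A random sign with mean $v$ has KL divergence at most $v^2$ from a fair sign. The chain rule and the data processing inequality now give
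\[
6N\cdot C_d\epsilon^2\Lambda\ge D_{\rm KL}(P_\xi\,\|\,P_0)\ge\tfrac12(c_dD-\log2)-\log2.
\]
Since $D$ is large, $N\ge c_dD/(\epsilon^2\Lambda)$, which proves the claim.\qed

\appendix

\section{Approximation Error}\label{app:approx}

This section proves Proposition \ref{prop:approx}. We use three classical facts.
\begin{itemize}
\item[(F1)] The positivity sets of a $p$-dimensional affine space of real functions have VC dimension at most $p$ \citep{wenocur1981}. By Sauer's lemma, they cut out at most $(N+1)^p$ subsets of any $N$ points.
\item[(F2)] Let $P$ be a probability measure and $\delta\in(0,1]$. In a $[0,1]$-valued class of pseudodimension at most $p$, a subset with pairwise $L_1(P)$-distances above $\delta$ has at most $e(p+1)(2e/\delta)^p$ elements \citep{haussler1995}.
\item[(F3)] Suppose that a class of sets cuts out at most $S$ subsets of any $2n$ points. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$, and let $t=4\log(8S/\delta)/n$. With probability at least $1-\delta$, every set $E$ in the class satisfies $\mu(E)\le2\mu_n(E)+t$ and $\mu_n(E)\le2\mu(E)+t$. This follows from the relative deviation inequalities \citep[Theorem 5.1]{boucheron2005}.
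\end{itemize}
Write $h_x(w)=\ind\{w^\top x>0\}$ and $\beta=\frac12+\frac1{2(d-1)}$, so that $1/\beta=2-2/d$. Let $\cH$ be the set of finite sums $\sum_lz_lh_{x_l}$ with $x_l\in\Sph$ and $\sum_l|z_l|\le1$. From now on, $\mu_n$ is the empirical measure of $w_1,\dots,w_n$.

\begin{lemma}[Close Pair]\label{lem:pair}
There is an absolute constant $C_1$ such that, for every probability measure $P$ on $\RR^d$, any list of $N\ge2$ points of $\Sph$ contains two entries $x,x'$ with $P(h_x\ne h_{x'})\le C_1N^{-1/(d-1)}$.
\end{lemma}
\begin{proof}
Choose $v$ such that at least $N/2$ of the points satisfy $v^\top x>0$. Rescaling these points so that $v^\top x=1$ does not change $h_x$. By (F1), the corresponding indicators lie in a class of VC dimension at most $d-1$. If all their pairwise distances exceed $\delta$, then (F2) gives $N/2\le ed(2e/\delta)^{d-1}$. The claim follows because $(2ed)^{1/(d-1)}\le4e$.
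\end{proof}

The next lemma is the halving argument of \citet{chazelle1989} and \citet{matousek1993}. We include it to keep the dependence on $d$ explicit.

\begin{lemma}[Sparsification]\label{lem:sparse}
For every $h\in\cH$ and every power of two $k$, some linear combination $h'$ of $2k$ functions $h_x$ satisfies $\|h-h'\|_\infty\lesssim d\log(2k)\,k^{-\beta}$.
\end{lemma}
\begin{proof}
First consider the average of $h_x$ over a list of $N$ points, with $N$ even. By (F1), some set $\mathcal W$ of at most $(N+1)^d$ vectors $w$ realizes all patterns $(h_x(w))_x$ on the list. We match the points in pairs, one pair at a time. Give $w\in\mathcal W$ the weight $2^{\chi(w)}$, where $\chi(w)$ counts the pairs chosen so far with $h_x(w)\ne h_{x'}(w)$. When $l$ points remain, choose the next pair by applying Lemma \ref{lem:pair} to the normalized weights. The total weight grows by a factor of at most $1+C_1l^{-1/(d-1)}$. At the end,
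\[
\max_w\chi(w)\le\log_2|\mathcal W|+C\sum_{l\le N}l^{-1/(d-1)}\lesssim d\log(2N)\,N^{1-1/(d-1)}.
\]
Keep one point of each pair at random. At each $w$, the average changes by $1/N$ times a sum of $\chi(w)$ independent signs. By Hoeffding's inequality and a union bound over $\mathcal W$, some choice changes the average uniformly by at most
\[
N^{-1}\bigl(2\max_w\chi(w)\cdot\log(4|\mathcal W|)\bigr)^{1/2}\lesssim d\log(2N)\,N^{-\beta}.
\]

Any finite convex combination of the $h_x$ is, up to an arbitrarily small uniform error, an average over a list whose length is a large power of two. Halve this list until $k$ points remain. Since $\beta\ge1/2$, the errors sum to at most $Cd\log(2k)k^{-\beta}$. Finally, treat the positive and negative coefficients of $h$ separately.
\end{proof}

\begin{lemma}[Comparison of $L_1$-Norms]\label{lem:l1}
Let $L\ge\log(2m)$. With probability at least $1-e^{-L}$, every $h\in\cH$ satisfies
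\[
\EE_\mu|h|\le6\,\EE_{\mu_n}|h|+\varepsilon_n,\qquad\text{where }\varepsilon_n=Cd^2L^3n^{-\beta}.
\]
\end{lemma}
\begin{proof}
Let $k$ range over the powers of two up to $n$, and let $\bar k$ be the largest. Put $t_k=C_2dLk^{-\beta}$, with $C_2\ge1$ large enough that $t_k$ bounds the error in Lemma \ref{lem:sparse}. In particular, $t_1\ge1$.

Consider the sets $\{|h'|>t\}$, where $t>0$ and $h'$ is a linear combination of $2k$ functions $h_x$. Apply (F1) first to the $2k$ indicators and then to the two inequalities $\pm h'>t$. This shows that the sets cut out at most $(2n+1)^{2kd+2(2k+1)}$ subsets of any $2n$ points. By (F3) and a union bound over $k$, with probability at least $1-e^{-L}$ they all satisfy $\mu(E)\le2\mu_n(E)+CdLk/n$.

On this event, fix $h\in\cH$, $k\ge2$ and $t\in[t_k,t_{k/2}]$. With $h'$ from Lemma \ref{lem:sparse},
\[
\mu(|h|>3t)\le\mu(|h'|>2t)\le2\mu_n(|h'|>2t)+\frac{CdLk}n\le2\mu_n(|h|>t)+\frac{CdLk}n.
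\]
Since $|h|\le1$, integrating over $t$ gives
\[
\EE_\mu|h|=3\int_0^{t_1}\mu(|h|>3t)\,\ud t\le3t_{\bar k}+6\,\EE_{\mu_n}|h|+CdL\sum_{k\ge2}t_{k/2}\,\frac kn.
\]
The sum has at most $CL$ terms. Each is at most $CdLk^{1-\beta}/n\le CdLn^{-\beta}$, and also $t_{\bar k}\lesssim dLn^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Work on the event of Lemma \ref{lem:l1}. Let $\psi:\RR^d\to[-1,1]$ be measurable, and let $X\subset\Sph$ be finite. For $z\in\RR^X$, write $h^z=\sum_{x\in X}z_xh_x$. The minimax theorem gives
\[
\min_{v\in[-6,6]^n}\ \max_{x\in X}\Bigl|\EE_\mu[\psi h_x]-\frac1n\sum_{j\le n}v_jh_x(w_j)\Bigr|
=\max_{\|z\|_1\le1}\Bigl(\EE_\mu[\psi h^z]-6\,\EE_{\mu_n}|h^z|\Bigr)\le\varepsilon_n.
\]
By compactness of the cube, a single $v$ works for all $x\in\Sph$.

Now let $g\in\cF_{R,\infty}$ be represented by $\iota$, and apply this to each coordinate of $\sqrt d\,\iota/R$. We obtain vectors $u_1,\dots,u_n\in\RR^d$ with $\|u_j\|_\infty\le6R/\sqrt d$ such that
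\[
\Bigl|g(x)-\frac1n\sum_{j\le n}h_x(w_j)\,x^\top u_j\Bigr|\le\|x\|_1\frac{R}{\sqrt d}\,\varepsilon_n\le R\varepsilon_n.
\]
Set $u_{j+n}=u_j$ and $[\omega]_j=b_ju_j/\sqrt m$. The approximant above equals $\phi_0(x)^\top\omega$, and $\|[\omega]_j\|_2\le6R/\sqrt m$.
\end{proof}

\section{Proof of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}

Write $A=A^\pi$, $Z=\EE_\pi e^h$ and $y=e^h/Z-1$, so that $\pi'=(1+y)\pi$. We have $1\le Z\le1+\EE_\pi h^2$ and $y-h=(e^h-1-h)-e^h(1-1/Z)$. Hence $|y-h|\le h^2+2\EE_\pi h^2$. Since $\|h\|_\infty\le1/3$, Jensen's inequality gives
\begin{equation}\label{eq:y}
\|y-h\|_\sigma\le3\|h^2\|_\sigma,\qquad \|y^2\|_\sigma\le4\|h^2\|_\sigma,\qquad \|y\|_\infty\le1/(HL).
\end{equation}
Let $(x_t)_{t\ge0}$ be a state-action trajectory of $\pi$ started from $\zeta$. Put $y_t=y(x_t)$ and $\Pi_t=\prod_{l<t}(1+y_l)$, so that $\Pi_t\ge0$ and $\EE\Pi_t=1$. The variable $A(x_t)$ has mean zero given the past and the current state. So \eqref{eq:pd} and a change of measure give
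\begin{align*}
J(\pi')-J(\pi)&=\sum_t\gamma^t\,\EE\bigl[\Pi_t(1+y_t)A(x_t)\bigr]\\
&=H\,\EE_\sigma[yA]+\sum_t\gamma^t\,\EE\bigl[(\Pi_t-1)y_tA(x_t)\bigr].
\end{align*}
In the last sum, each expectation has absolute value at most $4/(HL)$. The terms with $t>HL$ therefore contribute at most $4e^{-L}$ in absolute value. For $t\le HL$, we have
\[
|\Pi_t-1|=\Bigl|\sum_{l<t}\Pi_ly_l\Bigr|\le e\sum_{l<t}|y_l|.
\]
For each lag $k\ge1$, H\"older's inequality with exponents $4,4,2$ gives
\[
\sum_{t\ge k}\gamma^t\,\EE|y_{t-k}y_tA(x_t)|\le\gamma^{k/4}H\,\|y^2\|_\sigma\|A\|_\sigma.
\]
Since $\sum_k\gamma^{k/4}\le4H$, the terms with $t\le HL$ contribute at most $4eH^2\|y^2\|_\sigma\|A\|_\sigma$. The lemma follows from \eqref{eq:y}.\qed

\subsection{Proof of Lemma \ref{lem:dir}}\label{app:dir}

The variance of the critic is controlled by the following lemma, which makes no assumption on the sampling distribution.

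\begin{lemma}[Leverage]\label{lem:lev}
Let $\theta\in\RR^{md}$, let $\rho$ be a probability measure on $\cS\times\cA$, and let $\lambda=K^{-2}\le1$. Define $\Sigma=\EE_\rho[\ophi_\theta\ophi_\theta^\top]$ and $\lev(x)=\ophi_\theta(x)^\top(\Sigma+\lambda I)^{-1}\ophi_\theta(x)$. Then
\[
\tr\bigl(\Sigma(\Sigma+\lambda I)^{-1}\bigr)\lesssim dK^{2-2/d},\qquad \|\lev\|_\rho\lesssim dK^{2-2/d}\sqrt{\log(2K)}.
\]
\end{lemma}
\begin{proof}The proof is in \S\ref{app:lev}.\end{proof}

Comparing \eqref{eq:critic} with $\omega=0$ gives $\|\omega_i\|_2\le2K$. Since $f$ is $1$-Lipschitz, $\|G_i\|_\infty\le2\|\omega_i\|_2\le4K$. This is the first claim in (iii).

\medskip\noindent{\bf Step 1: Initialization.}
Let $u=1/(\sqrt dK)$ in case (a) and $u=1/(c_1\sqrt{dm}K^5)$ in case (b). Over $T$ steps, a neuron moves by at most $6R\eta T/(\tau\sqrt m)$ in case (a) and $2K\eta T/\tau$ in case (b). The conditions on $\tau$ and the bound $\sqrt m\ge dK^{1-1/d}$ therefore give
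\[
\|[\theta_i]_j-w_j\|_2\le u\qquad\text{for all }j\le m\text{ and }i\le T+1.
\]
Only the neurons in $I(x)=\{j:|w_j^\top x|\le u\}$ can ever change their activation at $x$. We restrict to initializations for which Proposition \ref{prop:approx} holds and
\begin{equation}\label{eq:init}
\sup_x|I(x)|\le2\sqrt d\,um+CdL,\qquad \frac1m\sum_{j\le m}\frac1{\|w_j\|_2}\le K.
\end{equation}
The slabs $\{w:|w^\top x|\le u\}$ have $\mu$-measure at most $\sqrt d\,u$ and cut out at most $(2n+1)^{2d}$ subsets of any $2n$ points. By (F3), the first bound fails with probability at most $e^{-L}$. The second fails with probability at most $2/K$, since $\EE_\mu\|w\|_2^{-1}\le2$. The total excluded probability is at most $4/K$. As $m\ge d^2L^3K$, we have $|I(x)|\lesssim m/K$ in both cases, and $|I(x)|\lesssim\sqrt m$ in case (b).

Fix $i$, condition on the past, and write $A=A^{\pi_i}$, $\ophi=\ophi_i$ and $\rho=\rho_i$. Let $\omega^*$ be given by Proposition \ref{prop:approx} for $Q^{\pi_i}$. Its error is at most $C\Delta$ by the condition on $m$. Also $|(\phi_{\theta_i}(x)-\phi_0(x))^\top\omega^*|\le6R|I(x)|/m\lesssim\Delta$. After centering,
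\begin{equation}\label{eq:real}
\|\ophi^\top\omega^*-A\|_\infty\lesssim\Delta,\qquad \|\omega^*\|_2\le6R,\qquad \omega^*\in\cB.
\end{equation}

\noindent{\bf Step 2: Regression.}
Let $\Sigma=\EE_\rho[\ophi\,\ophi^\top]$, let $\widehat\Sigma$ be its batch average, and let $M=\widehat\Sigma+\lambda I$. The matrices
\[
(\Sigma+\lambda I)^{-1/2}\bigl(\ophi(x_\ell)\ophi(x_\ell)^\top+\lambda I\bigr)(\Sigma+\lambda I)^{-1/2}
\]
are independent and positive semidefinite, with mean $I$ and norm at most $5K^2$. By the matrix Chernoff bound \citep{tropp2012}, the event $\mathcal E_1=\{\Sigma+\lambda I\preceq2M\}$ fails with probability at most $md\exp(-B/(40K^2))\le e^{-L}$.

The unconstrained minimizer in \eqref{eq:critic} is $\bar\omega+\tilde\omega$, where
\[
\bar\omega=\frac1BM^{-1}\sum_\ell\ophi(x_\ell)A(x_\ell),\qquad
\tilde\omega=\frac1BM^{-1}\sum_\ell\ophi(x_\ell)\bigl(Y_\ell-A(x_\ell)\bigr).
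\]
The vector $\bar\omega$ minimizes the same objective with $A(x_\ell)$ in place of $Y_\ell$. That objective is a nonnegative quadratic with Hessian $2M$, and by \eqref{eq:real} its value at $\omega^*$ is at most $C\Delta^2$. Therefore
\begin{equation}\label{eq:bias}
\|\bar\omega-\omega^*\|_M\lesssim\Delta,\qquad \|\bar\omega\|_2\lesssim R.
\end{equation}
Given the inputs $(x_\ell)$, the vector $\tilde\omega$ has mean zero. By Hoeffding's lemma, for every fixed $v$,
\begin{equation}\label{eq:subg}
v^\top\tilde\omega\text{ is sub-Gaussian with variance proxy }\frac4Bv^\top M^{-1}\widehat\Sigma M^{-1}v\le\frac4Bv^\top M^{-1}v.
\end{equation}

Let $\omega'=\omega_i$ in case (a) and $\omega'=\bar\omega$ in case (b). We claim that
\begin{equation}\label{eq:prime}
\|\omega'\|_2\lesssim R,\qquad \EE_i\|\omega'-\omega^*\|_M^2\lesssim\Delta^2.
\end{equation}
In case (b) this is \eqref{eq:bias}. In case (a), $\omega_i$ is the projection of $\bar\omega+\tilde\omega$ onto $\cB$ in the norm $\|\cdot\|_M$, so $\|\omega_i-\omega^*\|_M\le\|\bar\omega-\omega^*\|_M+\|\tilde\omega\|_M$. Lemma \ref{lem:lev}, applied to the empirical distribution of the batch, gives
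\[
\EE_i\|\tilde\omega\|_M^2\le\frac4B\,\EE_i\tr(\widehat\Sigma M^{-1})\lesssim\frac{dK^{2-2/d}}B\le\Delta^2.
\]
This proves \eqref{eq:prime}. We use its second bound on $\mathcal E_1$, and its first bound together with \eqref{eq:tail} on the complement, to get
\begin{equation}\label{eq:pop}
\EE_i\|\ophi^\top(\omega'-\omega^*)\|_\rho^2\lesssim\Delta^2.
\end{equation}

\noindent{\bf Step 3: Noise.}
Let $\mathsf n=\ophi^\top(\omega_i-\omega')$. It vanishes in case (a), where we let $\mathcal E_2$ be the sure event.

In case (b), $\mathsf n=\ophi^\top\tilde\omega$, so $\EE_i\mathsf n=0$. By \eqref{eq:subg}, the fourth moment of $\mathsf n(x)$ given the inputs is at most $C\lev(x)^2/B^2$ on $\mathcal E_1$ and at most $CK^4/B^2$ always. Lemma \ref{lem:lev}, \eqref{eq:tail} and the condition on $B$ give
\begin{equation}\label{eq:noise}
\EE_i\|\mathsf n^2\|_\rho\lesssim d\sqrt L\,K^{2-2/d}/B\le R\Delta.
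\end{equation}
Next consider the $md$ coordinate vectors of $\RR^{md}$, together with the vectors
\[
v_{x,l}=m^{-1/2}\bigl(b_jh_x([\theta_i]_j)\,e_l\bigr)_{j\le m},\qquad x\in\Sph,\ l\le d.
\]
By (F1), there are at most $2d(m+1)^d$ vectors in all, each of norm at most one. Let $\mathcal E_2$ be the event that $|v^\top\tilde\omega|\le1/\sqrt d$ for all of them. By \eqref{eq:subg}, it fails with probability at most $4d(m+1)^d\exp(-B/(8dK^2))\le e^{-L}$. Since $\phi_{\theta_i}(x)=\sum_lx_lv_{x,l}$, on $\mathcal E_2$ we have $\|\mathsf n\|_\infty\le2$ and $\max_j\|[\tilde\omega]_j\|_2\le1$.

\medskip\noindent{\bf Step 4: Linearization.}
Let $\mathsf e=g_i-\phi_{\theta_i}^\top\omega_i$. Neurons outside $I(x)$ do not contribute to $\mathsf e(x)$. For the others we use $|\mathrm{ReLU}(z+t)-\mathrm{ReLU}(z)-\ind\{z>0\}t|\le|t|$, which gives
\[
|\mathsf e(x)|\le\frac1{\sqrt m}\sum_{j\in I(x)}\|[\omega_i]_j\|_2.
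\]
In case (a), this yields $\|\mathsf e\|_\infty\le6R\sup_x|I(x)|/m\lesssim\Delta$. In case (b), the Cauchy--Schwarz inequality, Assumption \ref{as:reg} and \eqref{eq:init} yield
\[
\|\mathsf e\|_\rho^2\le\|\omega_i\|_2^2\cdot\EE_\rho|I(x)|/m\le4K^2\cdot c_1uK\le4\Delta^2.
\]
Moreover, on $\mathcal E_2$ we have $|\mathsf e(x)|\le\|\bar\omega\|_2+|I(x)|/\sqrt m\lesssim R$. Centering $\mathsf e$ under $\pi_i$ changes these bounds only by constant factors, because $\|\EE_{\pi_i}\mathsf e\|_\rho\le\|\mathsf e\|_{\sigma_i}\le\sqrt2\|\mathsf e\|_\rho$.

\medskip\noindent{\bf Step 5: Conclusion.}
We have $G_i=A+\mathsf b+\mathsf n$, where
\[
\mathsf b=(\ophi^\top\omega^*-A)+\ophi^\top(\omega'-\omega^*)+(\mathsf e-\EE_{\pi_i}\mathsf e).
\]
By \eqref{eq:real}, \eqref{eq:pop} and Step 4, $\EE_i\|\mathsf b\|_\rho^2\lesssim\Delta^2$. Together with $\EE_i\mathsf n=0$, this proves (i). On $\mathcal E_2$, we have $\|\mathsf b\|_\infty\lesssim R$ and $\|\mathsf n\|_\infty\le2$, which completes (iii). On the same event,
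\[
\|G_i^2\|_{\sigma_i}\lesssim\|A\|_{\sigma_i}+R\|\mathsf b\|_\rho+\|\mathsf n^2\|_\rho.
\]
The complement of $\mathcal E_2$ contributes at most $16K^2e^{-L}\lesssim\Delta$ to $\EE_i\|G_i^2\|_{\sigma_i}$. Taking expectations and using \eqref{eq:noise} proves (ii).\qed

\section{Proof of Supporting Lemma}\label{app:lev}

\begin{proof}[Proof of Lemma \ref{lem:lev}]
Let $P$ be the empirical measure of $[\theta]_1,\dots,[\theta]_m$, and let $k\ge1$ be an integer. Choose a maximal set of points of $\Sph$ whose pairwise distances $P(h_x\ne h_{x'})$ exceed $C_1k^{-1/(d-1)}$. By Lemma \ref{lem:pair}, it has at most $k$ elements. Let $\mathcal V$ be the span of the vectors $m^{-1/2}(b_jh_{x'}([\theta]_j)\,z)_{j\le m}$, with $x'$ in this set and $z\in\RR^d$. Then $\dim\mathcal V\le dk$. Taking $z=x$ and the nearest $x'$ shows that $\phi_\theta(x)$ has squared distance at most $C_1k^{-1/(d-1)}$ from $\mathcal V$. By convexity, $\ophi_\theta(x)$ has squared distance at most $4C_1k^{-1/(d-1)}$.

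Let $E$ be a set with $q=\rho(E)>0$, and let $\Sigma_E=\EE_\rho[\ind_E\,\ophi_\theta\ophi_\theta^\top]$. The eigenvalues of $\Sigma_E$ after the largest $dk$ sum to at most $4C_1qk^{-1/(d-1)}$. Hence
\[
\tr\bigl(\Sigma_E(\Sigma_E+\lambda I)^{-1}\bigr)\le dk+4C_1(q/\lambda)\,k^{-1/(d-1)}.
\]
If $q\ge\lambda$, take $k=\lceil(q/\lambda)^{1-1/d}\rceil$. If $q<\lambda$, bound the trace directly by $4q/\lambda$. In both cases,
\[
\tr\bigl(\Sigma_E(\Sigma_E+\lambda I)^{-1}\bigr)\le p\,q^{1-1/d},\qquad\text{where }p=CdK^{2-2/d}\ge1.
\]
Taking $E=\cS\times\cA$ proves the first claim. For the second, take $E=\{\lev>t\}$. Since $\Sigma_E\preceq\Sigma$,
\[
tq\le\tr\bigl(\Sigma_E(\Sigma+\lambda I)^{-1}\bigr)\le p\,q^{1-1/d}.
\]
Thus $\rho(\lev>t)\le(p/t)^d\le(p/t)^2$ for $t\ge p$. As $\lev\le4K^2$, integrating this tail bound gives $\|\lev\|_\rho^2\le p^2\bigl(1+2\log(4K^2)\bigr)$.
\end{proof}

\end{document}
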